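\documentclass[11pt,acmsmall,nonacm]{acmart}

\usepackage{amsmath,amsthm}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{plain}
\newtheorem{observation}{Observation}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\alg}{\mathcal{A}}

\title{A Simple Lower Bound for MST in a Single Round of the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\ccsdesc[500]{Theory of computation~Distributed algorithms}
\keywords{Congested clique, minimum spanning tree, lower bound, augmented index}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Robinson's theorem that computing a
minimum spanning tree (MST) in one round of the unicast congested clique takes
$\Omega(\log^3 n)$ bits per link. Like the original, it applies to algorithms
that use shared randomness, succeed with probability $\frac34$, and report each
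tree edge at either of its endpoints. The original proof rests on Yu's sketching
lower bound for connectivity. Ours is a single reduction from Augmented Index.
It uses a growing range of edge weights, where the original uses two values,
and it yields a stronger bound: integer weights up to $O(\log^3 n)$ force a
bandwidth of $\Omega(\log^3 n)$, and integer weights up to $O(n^{1/3})$ force a
bandwidth of $\Omega(n^{1/3})$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study how long the messages of a congested clique algorithm~\cite{LPPP03}
have to be if it is to find a minimum spanning tree (MST) in one round. The input
is a connected, edge-weighted graph whose $n$ vertices are the nodes of the
network and have the IDs $1,\dots,n$. A node starts out with its \emph{view},
which consists of its own ID, the IDs of its neighbors (the $\mathsf{KT}_1$
assumption), and the weights of its incident edges. As usual, weights are
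integers of $O(\log n)$ bits. Nodes may use shared and private random bits, and
local computation is free.

In the one-round \emph{unicast} congested clique with \emph{link bandwidth} $L$,
every node sends a separate message of at most $L$ bits to each of the other
nodes, all at the same time. Every node then outputs a set of edges. The
execution \emph{computes an MST} if the union of these sets is an MST and each of
its edges is output by at least one endpoint. No node has to learn the whole
tree.

\section{Our Contributions and Related Work}\label{sec:contrib}

With bandwidth $O(\log n)$, the round complexity of MST was brought down from
$O(\log\log n)$~\cite{LPPP03}, through~\cite{HPPSS15,GP16}, to a constant, first
with randomization~\cite{JN18} and then without it~\cite{Now21}.
Robinson~\cite{Rob23} showed that this constant cannot be $1$: a one-round
algorithm that succeeds with probability $\frac34$ needs bandwidth
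$\Omega(\log^3 n)$, even with shared randomness.

As far as we know, his is the only proof of this fact. It is a brief reduction
from connectivity in the distributed sketching model, so its difficulty lies in
Yu's lower bound for that problem~\cite{Yu21}. Yu's argument has three parts: a
tight bound for a decision version of the universal relation with polynomially
small error, an XOR construction over $\sqrt n$ blocks that makes the error this
small, and an approximate two-party simulation analyzed with Pinsker's
inequality. We prove the following strengthening of Robinson's theorem without
any of them.

\begin{theorem}\label{thm:mst}
Let $k\ge1$ and $n\ge k^3+k^2+2$ be integers. Suppose that a one-round algorithm
in the unicast congested clique computes an MST with probability at least
$\frac34$ on every complete $n$-node graph with weights in
$\set{1,\dots,3k+2}$. It may use shared randomness, and each tree edge need only
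be output by one of its endpoints. Then its link bandwidth is at least $k/36-1$.
\end{theorem}

For $k=\lfloor (n/4)^{1/3}\rfloor$, the weights have $O(\log n)$ bits. Hence every
one-round MST algorithm with success probability $\frac34$ needs bandwidth
$\Omega(n^{1/3})$, and in particular $\Omega(\log^3 n)$, which is the main theorem
of~\cite{Rob23}. Choosing $k=\lceil\log^3 n\rceil$ gives the latter bound already
for weights of $O(\log\log n)$ bits. The theorem in~\cite{Rob23} places no
restriction on the weights, but the instances in its proof use only $0$ and $1$.
We do not recover this additional feature, and we do not reprove Yu's bound for
unweighted connectivity.

We borrow several ideas. From Robinson~\cite{Rob23} we take the test edge
$\set{a,b}$ and the observation that only the messages sent to $a$ and $b$
matter. Graphs in which many centers have both private neighbors and a few shared
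ones, and cannot tell them apart, are due to Nelson and Yu~\cite{NY19}; attaching
a query to one of the centers appears in~\cite{Yu21}. Robinson and
Tan~\cite{RT26} use such graphs, in the same proportions as ours, to prove an
$\Omega(n^{1/3})$ sketching bound for unweighted connectivity and spanning trees.
Their bound is for deterministic algorithms or exponentially small error, and does
not apply to constant error. Assadi, Kol, and Zhang~\cite{AKZ23} derive MST lower
bounds from Augmented Index and its generalizations in dynamic streams, where the
second player can delete the light edges. Finally, recording a node's message both
with and without an edge to a query vertex goes back to Becker et
al.~\cite{BMNRST11}.

The obstacle to a direct reduction in our model is that each edge is seen by two
nodes. The simulations in~\cite{NY19,Yu21} drop the messages of the shared
neighbors and bound the resulting error. Our new ingredient is a family of graphs
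in which the same views recur so often that one player can afford to list the
necessary messages for the entire family. This makes the simulation exact, and its
analysis amounts to counting the entries of the list.

\section{Proof of Theorem~\ref{thm:mst}}\label{sec:proof}

Let $\alg$ be an algorithm as in the theorem, and let $L$ be its bandwidth. We
turn $\alg$ into a protocol for \emph{Augmented Index}~\cite{MNSW98}. In this
problem, Alice holds $x\in\set{-1,+1}^N$, and Bob holds an index $i$ together with
$x_1,\dots,x_{i-1}$. Alice sends one message, after which Bob has to output $x_i$.
The following bound and its proof are standard (see, e.g., \cite{BJKK04}).

\begin{lemma}\label{lem:index}
If a public-coin protocol for Augmented Index uses an $s$-bit message and is
correct with probability at least $\frac34$ on every input, then $s\ge N/6$.
\end{lemma}

\begin{proof}
Let $X$ be a uniformly random input for Alice, $R$ the public coins, and $M$ the
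message. Bob's answer for index $i$ is a function of $(M,R,X_{<i})$. By Fano's
inequality, $H(X_i\mid M,R,X_{<i})\le h(\frac14)<\frac56$, where $h$ is the binary
entropy function. The chain rule now gives
\[
  N-s\;\le\;H(X\mid M,R)\;=\;\sum_{i=1}^N H(X_i\mid M,R,X_{<i})
  \;\le\;\tfrac56N. \qedhere
\]
\end{proof}

\paragraph{The graphs}
Put $m=k^2$ and $[k]=\set{1,\dots,k}$, and let $C=\Zm^{k+1}$ be the set of
\emph{points} $c=(c_0,\dots,c_k)$. We take $N=k|C|$ and write Alice's input as
signs $x(c,j)$, for $c\in C$ and $j\in[k]$, listed in order of increasing $j$.
Thus, when Bob's index is $(c,t)$, he knows $x(p,j)$ for all $p\in C$ and all
$j<t$.

The nodes are $a$, $b$, and $u_{j,y}$ for $0\le j\le k$ and $y\in\Zm$, together
with $n-(k+1)m-2\ge0$ padding nodes. Their IDs are fixed once and for all. We say
that $u_{j,y}$ lies in \emph{layer} $j$. Each point $p\in C$ defines a star $S_p$
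with \emph{center} $u_{0,p_0}$ and one leaf in every other layer:
\[
  S_p \text{ has the edge } \set{u_{0,p_0},u_{j,p_j}}
  \text{ of weight } 3j+x(p,j), \text{ for each } j\in[k].
\]
For $t\in[k]$, let $d_t\in C$ be $1$ in the coordinates $0,\dots,t-1$ and $0$ in
the others. The \emph{$t$-line} through $c$ is the set
$\set{c+i\,d_t : i\in\Zm}$. For each $t$, the $t$-lines partition $C$ into $|C|/m$
sets of size $m$. Two distinct points on a $t$-line differ in every coordinate
$j<t$ and agree in every coordinate $j\ge t$. Their stars are therefore disjoint
in the layers $0,\dots,t-1$ and have the same leaves in the layers $t,\dots,k$.
We call these common leaves \emph{hubs}.

For an index $(c,t)$, the graph $G_{c,t}$ (Figure~\ref{fig:graph}) consists of
\begin{itemize}
\item the stars $S_p$ of the $m$ points $p$ on the $t$-line through $c$;
\item the edges $\set{a,u_{0,c_0}}$ and $\set{b,u_{t,c_t}}$ of weight $1$, and the
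  edge $\set{a,b}$ of weight $3t$;
\item a \emph{filler} edge of weight $3k+2$ between every other pair of nodes.
\end{itemize}
The stars have distinct centers, so each pair of nodes gets exactly one weight.
Hence $G_{c,t}$ is a complete graph with weights in $\set{1,\dots,3k+2}$, and the
view of any given node is determined by its non-filler edges.

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  vtx/.style={draw,circle,fill=white,inner sep=2.6pt},
  test/.style={very thick,draw=orange!90!black},
  every node/.style={font=\small}]
  \fill[green!14,rounded corners] (-3.3,1.25) rectangle (0.55,3.85);
  \node at (-2.95,3.5) {$U$};
  \node[vtx,label=right:{hub $u_{3,c_3}$}] (h3) at (4.5,2) {};
  \node[vtx,label=right:{hub $u_{4,c_4}$}] (h4) at (4.5,-0.8) {};
  \node[vtx,fill=orange!60,label=left:{$a$}] (a) at (0,3.4) {};
  \node[vtx,fill=orange!60,label=right:{$b$}] (b) at (4.5,3.4) {};
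  \node[vtx,label=above left:{$u_{0,c_0}$}] (z0) at (0,2) {};
  \node[vtx] (z1) at (0,0.6) {};
  \node[vtx] (z2) at (0,-0.8) {};
  \node[vtx] (p0) at (-2.8,2.35) {};  \node[vtx] (q0) at (-2.8,1.65) {};
  \node[vtx] (p1) at (-2.8,0.9) {};   \node[vtx] (q1) at (-2.8,0.3) {};
  \node[vtx] (p2) at (-2.8,-0.5) {};  \node[vtx] (q2) at (-2.8,-1.1) {};
  \foreach \i in {1,2} {
    \draw[gray] (z\i)--(p\i) (z\i)--(q\i) (z\i)--(h3) (z\i)--(h4);
  }
  \draw (z0) -- node[above,pos=0.7] {$3\pm1$} (p0);
  \draw (z0) -- node[below,pos=0.5] {$6\pm1$} (q0);
  \draw (z0) -- node[above,sloped,pos=0.83] {$12\pm1$} (h4);
  \draw[very thick] (z0) -- node[above] {$9+x(c,3)$} (h3);
  \draw[test] (a) -- node[above] {$9$} (b);
  \draw[test] (a) -- node[right] {$1$} (z0);
  \draw[test] (b) -- node[right] {$1$} (h3);
  \node at (-2.8,-1.65) {layers $1,2$};
  \node at (0,-1.65) {centers};
  \node at (4.5,-1.65) {layers $3,4$};
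\end{tikzpicture}
\caption{The graph $G_{c,t}$ for $k=4$ and $t=3$. Only three of the $m$ stars are
drawn, with $S_c$ on top, and filler edges are omitted. The edges of $S_c$ to the
layers below $t$ stay inside the shaded set $U$. Whether $\set{a,b}$ is the
lightest edge leaving $U$ depends only on $x(c,t)$.}
\label{fig:graph}
\end{figure}

\begin{observation}\label{obs:mst}
If $x(c,t)=+1$, then every MST of $G_{c,t}$ contains $\set{a,b}$. If $x(c,t)=-1$,
then none does.
\end{observation}

\begin{proof}
Suppose that $x(c,t)=+1$, and let $U=\set{a}\cup\set{u_{j,c_j}:0\le j<t}$. The only
star of $G_{c,t}$ that meets $U$ is $S_c$. Apart from $\set{a,b}$, the edges
leaving $U$ are therefore filler edges and the edges of $S_c$ to the layers
$j\ge t$. All of these have weight at least $3t+1$. So $\set{a,b}$ is the unique
lightest edge of a cut, and it lies in every MST.

If $x(c,t)=-1$, then the cycle $(a,u_{0,c_0},u_{t,c_t},b)$ has the weights
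$1,\,3t-1,\,1,\,3t$. So $\set{a,b}$ is the unique heaviest edge of a cycle, and it
lies in no MST.
\end{proof}

\paragraph{Alice's message}
The players use their public coins to fix all random bits of $\alg$, both shared
and private. The messages of a node are then a function of its view. Alice does
not know $(c,t)$, so she lists, in a fixed order, all views that a center or a hub
can have.
\begin{itemize}
\item \emph{Centers.} In $G_{c,t}$, the non-filler edges at the center of $S_p$
  are the edges of $S_p$ and, if $p=c$, the weight-$1$ edge to $a$. Given $x$,
  this view depends only on $p$ and on whether $p=c$. In particular, it does not
  depend on $t$. Alice lists both views for every $p\in C$, which makes $2|C|$
  entries.
\item \emph{Hubs.} The non-filler edges at the hub in layer $j$ are the edges of
  the $m$ stars to layer $j$ and, if $j=t$, the weight-$1$ edge to $b$. Given $x$,
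  this view depends only on $j$, $t$, and the $t$-line, and not on which point of
  the line is $c$. Alice lists one view for each pair $1\le t\le j\le k$ and each
  $t$-line, which makes at most $k^2\cdot|C|/m=|C|$ entries.
\end{itemize}
For each entry, she sends Bob the two messages that a node with this view sends to
$a$ and to $b$. A message of at most $L$ bits, or the absence of one, can be
encoded by exactly $L+1$ bits. In total, she sends at most $6(L+1)|C|$ bits.

\paragraph{Bob's answer}
Since Bob knows $(c,t)$, he knows which entries belong to the centers and hubs of
$G_{c,t}$, and he looks up their messages to $a$ and $b$. The only weights of
$G_{c,t}$ that he may not know are those of the star edges to the layers $j\ge t$,
and each such edge joins a center to a hub. He therefore knows the view of every
other node, including $a$ and $b$, and computes the messages of these nodes
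himself. He now has the views of $a$ and $b$ and everything they receive, so he can
compute their outputs. He answers $+1$ if one of them outputs $\set{a,b}$, and $-1$
otherwise.

For every $x$ and $(c,t)$, the outputs that Bob computes are exactly those of $a$
and $b$ in the execution of $\alg$ on $G_{c,t}$ with the chosen random bits. This
execution computes an MST with probability at least $\frac34$, and in that case
Bob's answer is $x(c,t)$ by Observation~\ref{obs:mst}. Lemma~\ref{lem:index} yields
\[
  6(L+1)|C|\;\ge\;\frac N6\;=\;\frac{k|C|}{6},
\]
and hence $L\ge k/36-1$. \qed

\section{Discussion and Open Problems}\label{sec:discussion}

The dependence of Theorem~\ref{thm:mst} on the range of the weights is close to
optimal. The sketches of Ahn, Guha, and McGregor~\cite{AGM12} use $O(\log^3 n)$
bits per node and yield a spanning forest with probability
$1-1/\mathrm{poly}(n)$. For weights in $\set{1,\dots,W}$ with $W\le n$, each node
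can send everyone such a sketch of the edges of weight at most $w$, for every
$w\le W$. The union of the $W$ resulting forests contains an MST
(cf.~\cite{AKZ23}), so bandwidth $O(W\log^3 n)$ suffices. For $W$ between a
sufficiently large constant and $n^{1/3}$, Theorem~\ref{thm:mst} gives $\Omega(W)$,
which is tight up to a factor of $O(\log^3 n)$. For larger $W$ our bound stops
growing, while sending entire views takes $O(n\log n)$ bits.

\begin{openproblem}
Where between $\Omega(n^{1/3})$ and $O(n\log n)$ does the one-round bandwidth of
MST with $O(\log n)$-bit weights lie?
\end{openproblem}

For two weight values, the bandwidth is $\Theta(\log^3 n)$ by~\cite{AGM12}
and~\cite{Rob23}. In this special case, the only proof of the lower bound that we
know of still goes through~\cite{Yu21}.

\begin{openproblem}
Can an exact simulation like the one in Section~\ref{sec:proof} give a short proof
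of the $\Omega(\log^3 n)$ bound for weights in $\set{0,1}$?
\end{openproblem}

\begin{thebibliography}{99}

\bibitem{AGM12}
K.~J. Ahn, S.~Guha, and A.~McGregor.
Analyzing graph structure via linear measurements.
In \emph{SODA 2012}, 459--467.

\bibitem{AKZ23}
S.~Assadi, G.~Kol, and Z.~Zhang.
Optimal multi-pass lower bounds for MST in dynamic streams.
arXiv:2312.04674, 2023.

\bibitem{BJKK04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Krauthgamer, and R.~Kumar.
The sketching complexity of pattern matching.
In \emph{APPROX-RANDOM 2004}.

\bibitem{BMNRST11}
F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca.
Adding a referee to an interconnection network: What can(not) be computed in one
round.
In \emph{IPDPS 2011}.

\bibitem{GP16}
M.~Ghaffari and M.~Parter.
MST in log-star rounds of congested clique.
In \emph{PODC 2016}, 19--28.

\bibitem{HPPSS15}
J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and
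M.~Scquizzato.
Toward optimal bounds in the congested clique: Graph connectivity and MST.
In \emph{PODC 2015}, 91--100.

\bibitem{JN18}
T.~Jurdzi\'nski and K.~Nowicki.
MST in $O(1)$ rounds of congested clique.
In \emph{SODA 2018}, 2620--2632.

\bibitem{LPPP03}
Z.~Lotker, E.~Pavlov, B.~Patt-Shamir, and D.~Peleg.
MST construction in $O(\log\log n)$ communication rounds.
In \emph{SPAA 2003}, 94--100.

\bibitem{MNSW98}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{J. Comput. Syst. Sci.} 57(1):37--49, 1998.

\bibitem{NY19}
J.~Nelson and H.~Yu.
Optimal lower bounds for distributed and streaming spanning forest computation.
In \emph{SODA 2019}, 1844--1860. arXiv:1807.05135.

\bibitem{Now21}
K.~Nowicki.
A deterministic algorithm for the MST problem in constant rounds of congested
clique.
In \emph{STOC 2021}, 1154--1165.

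\bibitem{Rob23}
P.~Robinson.
Brief announcement: What can we compute in a single round of the congested
clique?
In \emph{PODC 2023}. arXiv:2210.02638.

\bibitem{RT26}
P.~Robinson and M.~M. Tan.
Polynomial lower bounds for distributed graph sketching with tiny error:
Connectivity and spanning tree construction.
arXiv:2609.05795, 2026.

\bibitem{Yu21}
H.~Yu.
Tight distributed sketching lower bound for connectivity.
In \emph{SODA 2021}, 1856--1873. arXiv:2007.12323.

\end{thebibliography}

\end{document}
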